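\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\swapnumbers
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{bsp}[thm]{Example}
\newtheorem{bem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\fY}{\boldsymbol{Y}}
\newcommand{\fy}{\boldsymbol{y}}
\newcommand{\fD}{\boldsymbol{D}}
\newcommand{\fd}{\boldsymbol{d}}
\newcommand{\fa}{\boldsymbol{\alpha}}
\newcommand{\fxi}{\boldsymbol{\xi}}
\newcommand{\fzeta}{\boldsymbol{\zeta}}
\newcommand{\fo}{\boldsymbol{0}}

\title{Ergodicity of Mean-preserving Rounding\\ ARMA Models by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

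\begin{document}
\maketitle

\begin{abstract}
\noindent
The main theorem of Wei\ss{} and Zhu (2024) says that a stable $\Z$-valued
ARMA model with mean-preserving rounding has a unique invariant law, inherits
the moments of its innovations, and obeys the strong law of large numbers from
every starting point. Their argument combines a Lyapunov criterion with
irreducibility, but the Markov chain need not be irreducible under their
assumptions. We give a complete and elementary proof that uses neither tool.
Two copies of the process, driven by the same random variables, differ by a
rounded autoregression without noise. We show that this recursion is absorbed
at zero, and the theorem follows in a few lines. The assumptions that the
innovations have full support and that the last coefficients are nonzero turn
out to be unnecessary.

\medskip\noindent
\textsc{Key words:} ARMA model; Coupling; Ergodicity; Stochastic rounding;
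$\Z$-valued time series.
\end{abstract}

\section{Introduction}

Rounding the output of a linear recursion is a natural way to obtain a time
series with values in $\Z$. Kachour (2014) studied deterministic rounding, and
Liu and Yuan (2013) used a random rounding that preserves the mean. With the
latter operator, Wei\ss{} and Zhu (2024) defined the mean-preserving rounded
ARMA (MRARMA) models. Their Theorem~3.2.1 asserts stationarity and ergodicity
under the usual stability condition.

The only earlier argument for this theorem that we know of is the one in their
Appendix~B, which follows Kachour (2014). It verifies a Lyapunov criterion from
Duflo (1997) for a multi-step transition kernel, and it infers irreducibility
from the full support of the innovations. This inference is correct for pure
autoregressions, but it can fail in the presence of a moving average part, see
Example~\ref{ex:reducible}. So that argument does not establish uniqueness or
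the law of large numbers in the stated generality. Lack of irreducibility is a
familiar obstacle for discrete-valued time series (Woodard et al., 2011), and
coupling is a familiar remedy (Neumann, 2011).

Our proof rests on one observation: if two copies of the process use the same
uniform variable for rounding, then their difference is itself rounded in the
mean-preserving way. Everything thus reduces to the question whether a stable
rounded autoregression without noise reaches zero. We answer it by the minimum
principle for a trigonometric polynomial. This device is borrowed from the
theory of self-affine tiles, see Gr\"ochenig and Haas (1994), Lagarias and Wang
(1997), and Steiner and Thuswaldner (2015). The last two papers rely on a
structure theorem of Cerveau et al.\ (1996). We use an elementary lemma on
sequences instead, which we have not found in the literature.

The two proofs compare as follows. Wherever the earlier argument applies, that
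is, for irreducible chains, one paragraph replaces it
(Remark~\ref{rem:irreducible}). The general case takes two more short
paragraphs and the absorption result. With the proof of that result included,
our text is longer than the earlier, incomplete argument. However, no proof can
avoid the absorption result, because it is a special case of the theorem
(Remark~\ref{rem:necessary}). Apart from basic facts on Fourier series and
Markov chains, we quote only Birkhoff's ergodic theorem.

Section~\ref{sec:operator} derives two identities for the rounding operator.
Section~\ref{sec:model} states the theorem and the absorption result, and
Section~\ref{sec:conclusions} concludes. The proofs are given in
Appendices~\ref{app:theorem} and~\ref{app:absorption}.

\section{Two Properties of the Rounding Operator}
\label{sec:operator}

For $x\in\R$, the mean-preserving rounding $\langle x\rangle$ is the random
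integer with
\[
P\big(\langle x\rangle=l\big)=\Lambda(x-l)\quad(l\in\Z),
\qquad\text{where }\Lambda(y)=\max\{1-|y|,\,0\}.
\]
It can be generated as $\lfloor x+U\rfloor$ with $U$ uniform on $[0,1)$. The
fractional part $U'$ of $x+U$ is again uniform. Hence, for all $x,x'\in\R$,
\begin{equation}\label{eq:difference}
\lfloor x'+U\rfloor-\lfloor x+U\rfloor\ =\ \lfloor x'-x+U'\rfloor
\quad\text{is distributed as }\langle x'-x\rangle .
\end{equation}

Next, write $e(x)=\exp(2\pi\mathrm{i}x)$. The Fourier transform of $\Lambda$ is
$w(u)=\big(\sin(\pi u)/(\pi u)\big)^2$, with $w(0)=1$. Note that $w(u)>0$
unless $u$ is a nonzero integer. For $\theta\in\R$, the function
$x\mapsto\sum_l\Lambda(x-l)\,e(-\theta(x-l))$ is continuous with period~1, and
its $m$th Fourier coefficient is $w(\theta+m)$. These coefficients are
summable, so the function equals its Fourier series. Multiplying by
$e(\theta x)$ gives
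\begin{equation}\label{eq:fourier}
\E\big[e(\theta\langle x\rangle)\big]\ =\ \sum_{u\in\theta+\Z}w(u)\,e(ux).
\end{equation}
The choice $x=0$ shows that the weights $w(u)$, $u\in\theta+\Z$, sum to one.

\section{Ergodicity of MRARMA Models}
\label{sec:model}

\subsection{Model Definition}

Let $(\epsilon_t)$ be i.\,i.\,d.\ and $\Z$-valued, and let $(U_t)$ be
i.\,i.\,d.\ uniform on $[0,1)$ and independent of $(\epsilon_t)$. The
MRARMA$(p,q)$ process with real coefficients $\alpha_i,\beta_j$ is given by
\begin{equation}\label{eq:model}
X_t=\epsilon_t+\lfloor Z_{t-1}+U_t\rfloor,\qquad
Z_{t-1}=\sum_{i=1}^p\alpha_iX_{t-i}+\sum_{j=1}^q\beta_j\epsilon_{t-j}.
\end{equation}
We take $p\ge1$, since a pure moving average is covered by setting
$\alpha_1=0$. The vectors
$\fY_t=(X_t,\ldots,X_{t-p+1},\epsilon_t,\ldots,\epsilon_{t-q+1})^\top$ form a
Markov chain on $\Z^{p+q}$, whose transition kernel we call $K$. They satisfy
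\begin{equation}\label{eq:linear}
\fY_t=\mA\fY_{t-1}+\fzeta_t,\qquad \|\fzeta_t\|_1\le 2|\epsilon_t|+1 .
\end{equation}
Here, the first row of $\mA$ is
$(\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q)$, row $p+1$ is zero, and
every other row copies the preceding coordinate. The vector $\fzeta_t$ collects
the new innovation and the rounding error.

The matrix $\mA$ is block triangular. One diagonal block is the companion
matrix $\mA^\ast$ of $\fa=(\alpha_1,\ldots,\alpha_p)$, and the other is
nilpotent. So the spectral radii satisfy $\rho(\mA)=\rho(\mA^\ast)$, and
$\rho(\mA)<1$ holds iff
\[
\phi(z)=1-\alpha_1z-\ldots-\alpha_pz^p
\]
has no zero with $|z|\le1$. We then call $\fa$ \emph{stable}.

\subsection{Existence and Uniqueness of the Stationary Solution}

\begin{thm}\label{thm:main}
Assume that $\rho(\mA)<1$ and that $\E|\epsilon_t|^k<\infty$ for some $k\ge1$.
\begin{itemize}
\item[(1)] The chain $(\fY_t)$ has exactly one invariant probability measure
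$\lambda$, and $\lambda(\|\cdot\|_1^k)<\infty$.
\item[(2)] For every starting point $\fY_0=\fy\in\Z^{p+q}$ and every
$f\in L^1(\lambda)$,
\[
\frac1n\sum_{t=1}^nf(\fY_t)\ \to\ \lambda(f)\qquad\text{almost surely.}
\]
\end{itemize}
Moreover, $K^t(\fy,\cdot)\to\lambda$ in total variation for every $\fy$.
\end{thm}

Appendix~\ref{app:theorem} contains the proof. Wei\ss{} and Zhu (2024,
Theorem~3.2.1) state (1) and (2) under the further assumptions that
$\alpha_p\ne0$, $\beta_q\ne0$, and $P(\epsilon_t=a)>0$ for all $a\in\Z$.

\begin{bsp}\label{ex:reducible}
These further assumptions do not make the chain irreducible. Take $p=q=1$,
$\alpha_1=\frac12$ and $\beta_1=-\frac12$, so that $\rho(\mA)=\frac12$. Then
\[
X_t-\epsilon_t=\big\langle\tfrac12(X_{t-1}-\epsilon_{t-1})\big\rangle .
\]
Whatever the law of the innovations, the chain never leaves the diagonal of
$\Z^2$ once it is there.
\end{bsp}

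\begin{bem}\label{rem:irreducible}
If the chain is irreducible, as it is for $q=0$ and innovations with full
support, then the first paragraph of Appendix~\ref{app:theorem} already proves
(1) and (2). Indeed, an irreducible chain with an invariant probability measure
is positive recurrent, so this measure is unique and the ergodic theorem for
Markov chains applies.
\end{bem}

\subsection{The Noise-free Recursion}

Consider the recursion
\begin{equation}\label{eq:noisefree}
D_t=\langle\alpha_1D_{t-1}+\ldots+\alpha_pD_{t-p}\rangle ,
\end{equation}
with independent roundings. The vectors $\fD_t=(D_t,\ldots,D_{t-p+1})$ form a
Markov chain on $\Z^p$, for which $\fo$ is an absorbing state.

\begin{prop}\label{prop:absorption}
If $\fa$ is stable, then $(\fD_t)$ reaches $\fo$ almost surely from every
starting point.
\end{prop}

Appendix~\ref{app:absorption} contains the proof.

\begin{bem}
If $\sum_i|\alpha_i|<1$, the proposition is immediate. Since
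$\E|\langle x\rangle|=|x|$, we have
$\E|D_t|\le\sum_i|\alpha_i|\,\E|D_{t-i}|$, so $P(D_t\neq0)$ is summable. This
covers $p=1$ and every stable $\fa$ with non-negative entries.
\end{bem}

\begin{bem}\label{rem:necessary}
Proposition~\ref{prop:absorption} is contained in the theorem as stated by
Wei\ss{} and Zhu. Take $q=p$ and $\beta_i=-\alpha_i$, so that
$D_t=X_t-\epsilon_t$ follows \eqref{eq:noisefree}. Let $f$ be the indicator of
the states with $\fD_t=\fo$. Part (2) with $\fy=\fo$ gives $\lambda(f)=1$, and
part (2) with arbitrary $\fy$ then gives absorption.
\end{bem}

\begin{bem}
The proposition has arithmetic content, which explains the nature of its proof.
Let $Q\in\Z[z]$ have all its zeros outside the closed unit disc. Put $c=Q(0)$
and $\phi=Q/c$, and let $R=\sum_tR_tz^t\in\Z[z]$. Define $d_t=0$ for $t<0$ and
$d_t=\lfloor R_t/c+\sum_i\alpha_id_{t-i}\rfloor$ for $0\le t\le\deg R$, and
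continue along a path of \eqref{eq:noisefree} that reaches $\fo$. Then all
coefficients of the polynomial $R-Q\sum_td_tz^t$ are smaller than $|c|$ in
absolute value. For monic irreducible $Q$, this ``height reducing property'' is
known as a consequence of the tiling theorem of Lagarias and Wang (1997), see
Akiyama and Za\"imi (2013). The direct proof of Akiyama et al.\ (2012) gives a
larger bound in general.
\end{bem}

\section{Conclusions and Future Research}
\label{sec:conclusions}

Stability and a moment condition suffice for the ergodicity of an MRARMA
process. The reason is that any two copies driven by the same random variables
eventually coincide.

Two questions remain. First, our argument gives no explicit bound for the
coupling time. Second, multivariate models will need an additional condition.
The matrix $\mathbf{M}$ with rows $(1,-2)$ and $(\frac12,-1)$ is nilpotent, yet
the componentwise rounding of $\mathbf{M}\fd$ preserves the parity of the first
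coordinate of $\fd\in\Z^2$. So Proposition~\ref{prop:absorption} does not
extend to arbitrary stable matrices.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:theorem}

\emph{Existence and moments.} We combine the moment bound of Wei\ss{} and Zhu
with the averaging argument of Krylov and Bogolyubov. For $\fY_0=\fo$, equation
\eqref{eq:linear} and Minkowski's inequality give
\[
\sup_t\big(\E\|\fY_t\|_1^k\big)^{1/k}\ \le\
\big(\E(2|\epsilon_1|+1)^k\big)^{1/k}\sum_{j\ge0}\|\mA^j\|_1\ <\ \infty .
\]
So the laws $\lambda_n=\frac1n\sum_{t=1}^nK^t(\fo,\cdot)$ are tight. As the
state space is discrete, a subsequence converges in total variation to a
probability measure $\lambda$. It is invariant because
$\|\lambda_nK-\lambda_n\|_1\le2/n$, and it has a finite $k$th moment by Fatou's
lemma.

\emph{Coupling.} Run \eqref{eq:model} twice with the same
$(\epsilon_t,U_t)_{t\ge1}$, once from $\fY_0=\fy$ and once from an independent
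$\fY_0'$ with law $\lambda$. Put $D_t=X_t'-X_t$. For $t>q$, the moving average
terms agree, so $Z_{t-1}'-Z_{t-1}=\sum_i\alpha_iD_{t-i}$. Applying
\eqref{eq:difference} conditionally on the past shows that $(D_t)_{t>q}$
follows \eqref{eq:noisefree}. By Proposition~\ref{prop:absorption}, almost
surely $\fY_t=\fY_t'$ for all large $t$.

\emph{Uniqueness and ergodicity.} For every $\fy$, we now have
$\sup_B|K^t(\fy,B)-\lambda(B)|\le P(\fY_t\ne\fY_t')\to0$. Integrating over
$\fy$ shows that every invariant probability measure equals $\lambda$. By the
Markov property, this convergence also makes the stationary chain $(\fY_t')$
mixing, and hence ergodic. Birkhoff's theorem gives
$\frac1n\sum_{t=1}^nf(\fY_t')\to\lambda(f)$ almost surely for
$f\in L^1(\lambda)$. The averages along $(\fY_t)$ have the same limit, because
only finitely many terms differ. \qed

\section{Proof of Proposition \ref{prop:absorption}}
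\label{app:absorption}

\subsection{A Minimum Principle}

We use the following lemma, which is proved in Section~\ref{app:lemma}.

\begin{lem}\label{lem:sequence}
Let $\fa\in\Q^p$ be stable, and let $\xi_0,\ldots,\xi_{p-1}\in\R$. Put
$\xi_t=0$ for $t\ge p$ and $u_t=0$ for $t<0$. Then the congruences
\begin{equation}\label{eq:congruence}
u_t\ \equiv\ \xi_t+\alpha_1u_{t-1}+\ldots+\alpha_pu_{t-p}\pmod 1,\qquad t\ge0,
\end{equation}
have a real solution that tends to zero and has no term in $\Z\setminus\{0\}$.
\end{lem}

Rounding errors are bounded by one and $\sum_j\|(\mA^\ast)^j\|_1<\infty$. So
the chain $(\fD_t)$ can reach only finitely many states from a given starting
point, and it suffices to show that every state leads to $\fo$. Suppose that
some state does not. The states reachable from it form a finite closed set $C$
with $\fo\notin C$.

We may assume that $\fa$ is rational. Indeed, the possible transitions from
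$\fd\in C$ depend only on which integer $\fa\cdot\fd$ equals, or between which
consecutive integers it lies. These are finitely many equations and strict
inequalities for $\fa$, all with integer coefficients. So they have rational
solutions arbitrarily close to $\fa$, and stability is an open condition.

Let $\nu$ be an invariant distribution of the chain on $C$, and define
\[
g(\fxi)=\sum_{\fd\in C}\nu(\fd)\cos(2\pi\,\fxi\cdot\fd),\qquad
\fxi=(\xi_0,\ldots,\xi_{p-1})\in\R^p .
\]
This function is continuous and $\Z^p$-periodic, with $g(\fo)=1$. Its integral
over the unit cube is zero because $\fo\notin C$. So $g$ attains its minimum,
and $\fo$ is not a minimizer.

One step of the chain takes $\fd$ to
$(\langle\fa\cdot\fd\rangle,d_1,\ldots,d_{p-1})$. Hence the invariance of $\nu$
and \eqref{eq:fourier} yield
\[
g(\fxi)=\sum_{u\in\xi_0+\Z}w(u)\,g(T_u\fxi),\qquad\text{where }
T_u\fxi=u\,\fa+(\xi_1,\ldots,\xi_{p-1},0).
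\]
The right side is a weighted mean. Thus, if $\fxi$ minimizes $g$, then so does
$T_u\fxi$ for every $u\in\xi_0+\Z$ that is not a nonzero integer.

Take a minimizer $\fxi^{(0)}=\fxi$, choose $(u_t)$ by
Lemma~\ref{lem:sequence}, and put $\fxi^{(t+1)}=T_{u_t}\fxi^{(t)}$. By
induction,
\[
\xi^{(t)}_l=\xi_{t+l}+\sum_{i=1}^{p-l}\alpha_{l+i}\,u_{t-i},\qquad 0\le l<p .
\]
For $l=0$, this and \eqref{eq:congruence} give $u_t\in\xi_0^{(t)}+\Z$, so every
$\fxi^{(t)}$ is a minimizer. But $u_t\to0$ implies $\fxi^{(t)}\to\fo$, which
makes $\fo$ a minimizer. This is a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:sequence}}
\label{app:lemma}

We identify sequences with formal power series, so that \eqref{eq:congruence}
reads $\phi u-\xi\in\Z[[z]]$. A \emph{prefix} is a finite initial segment of a
solution. A prefix or solution is \emph{admissible} if none of its terms is a
nonzero integer. The earlier terms determine the next one modulo~1, so an
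admissible prefix can always be continued admissibly with terms in $[0,1)$.
This settles the case $\phi=1$, and we assume $\phi\ne1$ from now on.

The \emph{free continuation} of a prefix $(u_0,\ldots,u_{T-1})$ with $T\ge p$
is the solution with $u_t=\sum_i\alpha_iu_{t-i}$ for $t\ge T$. It tends to zero
by stability, so only its early terms can be nonzero integers. We construct a
prefix for which each of these early terms is either zero or a non-integer.

\emph{Step 1: Securing an index.} Say that a prefix \emph{secures} the index
$t$ if $u_t\notin\Z$ for every solution $u$ that begins with this prefix. Write
$1/\phi=\sum_j\psi_jz^j$, so that $\psi_0=1$, and let
\[
J=\{j\ge1:\ \psi_j\notin\Z\psi_0+\ldots+\Z\psi_{j-1}\}.
\]
The $\psi_j$ are rational and tend to zero, and infinitely many are nonzero.
So they do not lie in a finitely generated subgroup of $\Q$, and $J$ is
infinite. We claim:
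\begin{itemize}
\item[$(\ast)$] If $j\in J$ and $(u_0,\ldots,u_s)$ is a prefix, then this
prefix or $(u_0,\ldots,u_{s-1},u_s+1)$ secures $s+j$.
\end{itemize}
Indeed, two solutions that begin with these two prefixes differ by
$z^s(1+m_1z+\ldots)/\phi$ with integers $m_i$. Their terms of index $s+j$ thus
differ by $\psi_j+m_1\psi_{j-1}+\ldots+m_j\psi_0$, which is not an integer.
Note that if the first prefix is admissible and $u_s\ne0$, then the second is
admissible as well.

\emph{Step 2: Choice of a modulus.} Let $v_0=1$, and choose
$v_1,v_2,\ldots\in[0,1)$ successively such that $\phi v\in\Z[[z]]$. Let $G$ be
the subgroup of $\Z$ generated by $\{j:v_j\ne0\}$. Then
\begin{equation}\label{eq:support}
\alpha_i\ne0\quad\text{implies}\quad i\in G .
\end{equation}
To see this, write $h_G$ for the part of a series $h$ with exponents in $G$.
We have $(\phi v)_G=\phi_Gv$, and $\phi v$ has constant term~1. So
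$\phi_G/\phi=(\phi v)_G/(\phi v)$ has integer coefficients. They tend to zero
by stability, so $\phi_G/\phi$ is a polynomial. As $\deg\phi_G\le\deg\phi$, it
is the constant~1, which proves \eqref{eq:support}.

Now fix $n\in J$ so large that
\begin{itemize}
\item[(a)] the set $\{j<n:v_j\ne0\}$ generates $G$;
\item[(b)] whenever $u_{T-p},\ldots,u_{T-1}\in[0,2)$, the free continuation
satisfies $|u_t|<1$ for all $t\ge T+n$.
\end{itemize}

\emph{Step 3: A maximal prefix.} Choose an admissible prefix $\sigma$ that
maximizes the number of residue classes modulo $n$ containing infinitely many
secured indices. Let $S\subseteq\Z$ be the union of these classes, possibly
empty. We claim:
\begin{itemize}
\item[$(\ast\ast)$] Every admissible extension of $\sigma$ has $u_s=0$ at all
indices $s\notin S$ beyond $\sigma$.
\end{itemize}
Fix $r$ such that $J\cap(r+n\Z)$ is infinite, and let $u_s\ne0$ in such an
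extension. By $(\ast)$, one of two admissible extensions of $\sigma$ secures
infinitely many indices in $s+r+n\Z$. It also secures everything that $\sigma$
secures, so maximality gives $s+r\in S$. This applies in particular to the
indices $s$ beyond $\sigma$ that $\sigma$ secures, whence $S+r\subseteq S$.
There are only finitely many classes, so $S+r=S$. Therefore $s+r\in S$ implies
$s\in S$, which proves $(\ast\ast)$.

\emph{Step 4: A secured window.} Extend $\sigma$ to an admissible solution $u$
as follows. At each index $s$, take the value in $[0,1)$. If it is nonzero, add
1 if this is needed to secure $s+n$, as $(\ast)$ allows. All new terms lie in
$[0,2)$. Each class in $S$ contains a nonzero new term, and from there on each
term of the class secures the next. Hence, for all large $T$,
\begin{equation}\label{eq:window}
(u_0,\ldots,u_{T-1})\ \text{ secures every }\ t\in S\cap[T,T+n).
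\end{equation}
Take a large $T\in S$ and consider the solution $u+z^Tv$. For $T\le t<T+n$, its
term of index $t$ is a non-integer if $t\in S$, by \eqref{eq:window}. If
$t\notin S$, this term equals $v_{t-T}\in[0,1)$, by $(\ast\ast)$ applied to
$u$. So $u+z^Tv$ is admissible up to index $T+n-1$. Applying $(\ast\ast)$ to
this prefix shows that $T+j\in S$ whenever $j<n$ and $v_j\ne0$. Thus $S+j=S$
for all such $j$, and (a) gives $S+G=S$.

\emph{Step 5: Conclusion.} For a large $T$, consider the free continuation of
$(u_0,\ldots,u_{T-1})$, and let $t\ge T$.
\begin{itemize}
\item If $t\notin S$, then $t-i\notin S$ whenever $\alpha_i\ne0$, by
\eqref{eq:support} and $S+G=S$. So the term of index $t$ is zero, by
$(\ast\ast)$ and induction.
\item If $t\in S$ and $t<T+n$, this term is a non-integer, by
\eqref{eq:window}.
\item If $t\ge T+n$, this term has absolute value less than 1, by (b).
\end{itemize}
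So the free continuation is admissible, and it tends to zero. \qed

\end{document}
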